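# Which Toeplitz-dot-Hankel matrices convert between orthogonal polynomial bases?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Townsend, Webb, and Olver obtained fast polynomial transforms by writing classical conversion matrices as $D_1(T\circ H)D_2$, with $D_1,D_2$ diagonal, $T$ Toeplitz, and $H$ Hankel. We ask which matrices $T\circ H$ arise from a pair of orthogonal polynomial families, and how many pairs can share one. When the entries are hypergeometric terms with nonresonant parameters, we find the complete list. It consists of the Jacobi matrix, its confluent limits, and matrices belonging to the associated ultraspherical, Meixner–Pollaczek, and Hermite polynomials. We then consider any infinite upper-triangular matrix satisfying a nonvanishing condition on minors of order at most four. Up to affine changes of variable, it performs at most a six-parameter family of conversions. The bound is attained exactly by limits of diagonally scaled elliptic Bailey matrices, and all of these are diagonally scaled Toeplitz-dot-Hankel matrices. For the Jacobi matrix we give the six-parameter family explicitly.

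## 1. Introduction

Two sequences of orthogonal polynomials are related by an upper-triangular conversion matrix $M$, where $p_k=\sum_{j\le k}M_{jk}q_j$. Throughout, "orthogonal" means that the sequence satisfies a three-term recurrence with nonzero, possibly complex, off-diagonal coefficients. Townsend, Webb, and Olver [16] observed that for many classical pairs
$$M=D_1(T\circ H)D_2,\qquad (T\circ H)_{jk}=t_{k-j}h_{k+j},\qquad 0\le j\le k,$$
and used this to apply $M$ with a small number of FFTs. Their algorithm spends its effort on $T\circ H$, which we call the *core*. The diagonal factors only normalize the polynomials. We say that a matrix $K$ *performs* a conversion if $M=D_1KD_2$ for invertible diagonal $D_1$ and $D_2$.

The basic example is the *Jacobi core*,
$$t_m=\frac{(a-b)_m}{m!},\qquad h_s=\frac{(a)_s}{(b+1)_s},\tag{1.1}$$
where $(a)_n=a(a+1)\cdots(a+n-1)$. It converts $P^{(a-\theta,\theta-1)}$ to $P^{(b-\theta,\theta-1)}$ [16, Sec. 5.3]. The even and odd blocks of the Legendre-to-Chebyshev matrix are scalings of the cases $(a,b)=(\frac12,0)$ and $(\frac32,1)$. Since $\theta$ does not appear in (1.1), a single core performs a whole family of conversions. This suggests two questions.

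**Which cores perform a conversion?** We answer this for hypergeometric cores,
$$t_m=\frac{\prod_i(u_i)_m}{\prod_i(v_i)_m}\quad\text{with } v_1=1,\qquad h_s=\frac{\prod_i(c_i)_s}{\prod_i(d_i)_s},\tag{1.2}$$
with any number of parameters, none of them in $\{0,-1,-2,\dots\}$. We assume that the core is *nonresonant*: no two parameters of $t$ differ by an integer, and likewise for $h$. Such a core can perform a conversion only if it appears in Table 1 (Theorem 3.3). Every entry of the table does perform one, apart from some explicitly listed parameter values (Theorem 3.4).

| | $t_m$ | $h_s$ | A conversion performed |
|---|---|---|---|
| (i) | $(a-b)_m/m!$ | $(a)_s/(b+1)_s$ | Jacobi to Jacobi |
| (ii) | $1/m!$ | $1$, $(a)_s$, or $1/(b+1)_s$ | confluent limits of (i) |
| (ii) | $(\kappa)_m/m!$ | $1$ | Laguerre to Laguerre |
| (iii) | $(\nu)_m/m!$ | $s!/(\mu)_s$ | associated to ordinary Meixner–Pollaczek |
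| (iii) | $(\nu)_m/m!$ | $s!$ | associated to ordinary Hermite |
| (iii) | $1/m!$ | $s!/(\mu)_s$ | associated Hermite in $ix$ to Hermite |
| (iv) | $\dfrac{(1-\lambda)_m(\nu)_m}{m!\,(\lambda+\nu)_m}$ | $\dfrac{s!\,(\lambda+\nu)_s}{(\lambda+1)_s(2\lambda+\nu)_s}$ | associated to ordinary ultraspherical |

*Table 1. The nonresonant hypergeometric cores. In (iii) and (iv), $h_s$ may be replaced by $h_{s+1}/h_1$. The two choices convert the even-degree and the odd-degree members of a symmetric family.*

**How many conversions can one matrix perform?** Here we assume no Toeplitz or Hankel structure, only that certain minors of order at most four are nonzero. The answer is at most a six-parameter family, up to affine changes of variable. Every matrix that reaches this bound is a limit of diagonally scaled elliptic versions of (1.1), and is therefore a diagonally scaled Toeplitz-dot-Hankel matrix (Theorem 4.4). Thus the structure found in [16] is forced on the matrices that perform the most conversions. The Jacobi core is one of them (Theorem 5.1).

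Three lines of earlier work are close to ours.

1. *Explicit formulas.* Askey and Wilson [1, Sec. 6] found the product formula for changing one parameter of their polynomials; see [5] for recent extensions. Formulas for associated polynomials go back to [2, 3, 9], and fast transforms for them are developed in [7]. We claim no novelty for the individual formulas in Table 1, only for the completeness of the list.

2. *Elliptic operators.* The elliptic version of (1.1) is the well-poised Bailey matrix of [14, 19]. It is a discrete form of the kernel function of Ruijsenaars [13] and Komori, Noumi, and Shiraishi [8] for van Diejen's operator, which is used as a three-term recurrence in [6]. Tsujimoto, Vinet, and Zhedanov [17, 18] obtain degenerations of this operator by prescribing its action on three rational functions on a given grid. Elliptic grids are studied in [4, 15]. Our Lemma 4.2 is a version of these known constructions. The converse, which starts from an unstructured matrix, appears to be new.

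3. *Tridiagonality in two bases.* Nomura and Terwilliger [12] showed that the maps tridiagonal in both eigenbases of a Leonard pair form a space of dimension at most five; see also [10, 11]. We use the analogous space, and recover the change of basis from its dimension.

Section 2 derives the equation satisfied by a conversion matrix. Sections 3 and 4 answer the two questions, and Section 5 returns to the Jacobi core.

## 2. The recurrence satisfied by a conversion matrix

Let $K$ be an infinite upper-triangular matrix with nonzero diagonal. Absorb $D_1$ and $D_2$ into the polynomials, so that $p_k=\sum_jK_{jk}q_j$, and write
$$xp_k=A_kp_{k+1}+B_kp_k+C_kp_{k-1},\qquad xq_j=\alpha_{j+1}q_{j+1}+\beta_jq_j+\gamma_{j-1}q_{j-1}.$$
Comparing coefficients of $q_j$ gives
$$A_kK_{j,k+1}+B_kK_{jk}+C_kK_{j,k-1}=\alpha_jK_{j-1,k}+\beta_jK_{jk}+\gamma_jK_{j+1,k},\qquad j,k\ge0,\tag{2.1}$$
where entries with a negative index are zero and $\alpha_0=0$. Call a solution of (2.1) *irreducible* if $A_k,C_{k+1},\alpha_{k+1},\gamma_k\neq0$ for all $k\ge0$. An irreducible solution defines the $q_j$ by their recurrence, and then $\sum_jK_{jk}q_j$ satisfies the recurrence for $p_k$. Hence $K$ performs a conversion if and only if (2.1) has an irreducible solution.

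The solutions of (2.1) form a vector space $V(K)$. If $K_{jk}\ne0$ for all $j\le k$, then a conversion determines $D_1$ and $D_2$ up to a scalar, so different irreducible solutions give different pairs of monic families. Affine changes of $x$ account for two dimensions of $V(K)$. When irreducible solutions exist, $K$ therefore performs a family of conversions with $\dim V(K)-2$ parameters.

## 3. Hypergeometric cores

Let $K$ be a nonresonant core of the form (1.2). Put $m=k-j$, $s=k+j$, and
$$f(m)=\frac{t_{m+1}}{t_m}=\frac{\prod(m+u_i)}{\prod(m+v_i)},\qquad g(s)=\frac{h_{s+1}}{h_s}=\frac{\prod(s+c_i)}{\prod(s+d_i)}.$$
The zeros and poles of $f$ are simple and pairwise incongruent modulo $\mathbb Z$, and so are those of $g$. For $k>j$, dividing (2.1) by $K_{jk}$ gives
$$A\,f(m)g(s)+B+\frac{C}{f(m-1)g(s-1)}=\alpha\,\frac{f(m)}{g(s-1)}+\beta+\gamma\,\frac{g(s)}{f(m-1)}.\tag{3.1}$$

### 3.1. The recurrence coefficients are rational and have few poles

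**Lemma 3.1.** *If $K$ performs a conversion, then (3.1) holds identically for some rational functions $A,B,C$ of $k$ and $\alpha,\beta,\gamma$ of $j$, with $AC\alpha\gamma\ne0$. At $j=0$, its left side equals $\beta_0+\gamma_0\,g(k)/f(k-1)$.*

*Proof.* The three functions multiplying $A,B,C$ are linearly independent over $\mathbb C(k)$. Indeed, only the first has a pole on the line $m=-1$, and the third has a zero on $m=0$. So three suitable rows of (2.1) express $A_k,B_k,C_k$ as rational functions of $k$ for large $k$. For each fixed $j\ge0$, (3.1) is then an identity in $k$.

In the same way, the three functions on the right are independent over $\mathbb C(j)$. Evaluating at three suitable values of $k$ shows that $\alpha_j,\beta_j,\gamma_j$ are rational for large $j$. Irreducibility gives $AC\alpha\gamma\neq0$. ∎

Write $\hat f(m)=f(m)f(m-1)$ and $\hat g(s)=g(s)g(s-1)$. Let $v,u,d,c$ be any parameters of the four kinds in (1.2). The residues of (3.1) along $m=-v$, $m=1-u$, $s=-d$, and $s=1-c$ give
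$$\begin{aligned}\alpha(k+v)&=A(k)\,\hat g(2k+v),& C(k)&=\gamma(k+u-1)\,\hat g(2k+u-1),\\ \gamma(-k-d)&=A(k)\,\hat f(2k+d),& C(k)&=\alpha(1-c-k)\,\hat f(2k+c-1).\end{aligned}\tag{3.2}$$

Three substitutions preserve the form of (3.1).

- The substitution $j\to-j$ exchanges $f$ with $g$, and $\alpha$ with $\gamma$.
- The substitution $(j,k)\to(-j,-k)$ replaces $f(m),g(s)$ by $1/f(-1-m),\,1/g(-1-s)$. It exchanges $A$ with $C$, and $\alpha$ with $\gamma$.
- The substitution $j\leftrightarrow k$ replaces $f(m)$ by $1/f(-1-m)$. It exchanges $A$ with $\gamma$, and $C$ with $\alpha$.

The first two permute the four kinds of parameters transitively. Constant factors in $f$ and $g$ can be absorbed into $A,C,\alpha,\gamma$.

Call $k_*$ a *column center* if $f(k_*-j)g(k_*+j)$ is constant in $j$. Call $j_*$ a *row center* if $g(k+j_*)/f(k-j_*-1)$ is constant in $k$. There is at most one of each, since a nonconstant rational function is not periodic.

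**Lemma 3.2.** *Let $A,B,C$ be rational functions of $k$, at least one of which has a pole at $k_0$. Suppose that the left side of (3.1) has no pole along $k=k_0$. Then there is a column center, $k_0\in\{k_*,k_*+\frac12,k_*+1\}$, and the poles at $k_0$ are simple. If $k_0=k_*$ then $C$ is regular there, and if $k_0=k_*+1$ then $A$ is regular there. The same holds for $\gamma,\beta,\alpha$, the right side of (3.1), and the row center.*

*Proof.* Let $\phi_k(j)=f(k-j)g(k+j)$. The leading Laurent coefficient of $(A,B,C)$ at $k_0$ is a nonzero vector satisfying
$$A_*\phi_{k_0}+B_*+C_*/\phi_{k_0-1}=0 .$$
If $C_*=0$ then $k_0=k_*$, and if $A_*=0$ then $k_0=k_*+1$.

Otherwise $\phi_{k_0}$ and $1/\phi_{k_0-1}$ have the same poles. In a given coset of $\mathbb Z$, let $f(k_0-j)$ have divisor $\epsilon[x]$ and let $g(k_0+j)$ have divisor $\epsilon'[y]$, where $\epsilon,\epsilon'\in\{0,\pm1\}$. The two functions then have divisors $\epsilon[x]+\epsilon'[y]$ and $-\epsilon[x-1]-\epsilon'[y+1]$. Their negative parts agree only if $\epsilon=\epsilon'=0$, or if $\epsilon'=-\epsilon$ and $x=y+1$. Hence $k_0=k_*+\frac12$. The two functions are then proportional, so $B_*=0$.

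Suppose that the pole has order at least two. The next Laurent coefficient shows that
$$\partial_k\big(A_*\phi_k+C_*/\phi_{k-1}\big)\big|_{k=k_0}\in\operatorname{span}\{\phi_{k_0},\,1,\,1/\phi_{k_0-1}\}.$$
Let $L=g'/g$, and note that $f(m)$ is a constant multiple of $1/g(2k_*-m)$. In the first two cases, the left side is a nonzero multiple of $L(k_*+j)$. The span consists of combinations of $1$ and $g(k_*+j+1)/g(k_*+j-1)$, which are regular at the poles of $L(k_*+j)$.

In the third case, put $s=k_0+j$. The left side is a nonzero multiple of $(L(s)+L(s-1))\,g(s)/g(s-1)$. This has a double pole, while the span has only simple poles. Each case is a contradiction, so the pole is simple. The last assertion follows from $j\leftrightarrow k$. ∎

The lemma also controls the first row. Subtract $\beta_0+\gamma_0g(s)/f(m-1)$ from both sides of (3.1) and divide by $j$. By Lemma 3.1 the result is regular along $j=0$, so Lemma 3.2 applies to $(\gamma-\gamma_0,\beta-\beta_0,\alpha)/j$. We conclude that
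$$\alpha\text{ is regular at }0,\text{ and }\alpha(0)=0\text{ unless there is a row center with }0\in\{j_*+\tfrac12,\,j_*+1\}.\tag{3.3}$$

### 3.2. The list is complete

**Theorem 3.3.** *A nonresonant core of the form (1.2) that performs a conversion appears in Table 1.*

*Proof.* There are four cases.

**Case 1: $h=1$.** There is no center, so all six coefficients are polynomials and $\alpha(0)=0$. In particular, $\alpha$ is nonconstant. By (3.2), $\alpha(k+v)=A(k)$ for every $v$, so there is only one $v$.

If there were two parameters $u,u'$, then (3.2) would make $C$ and $\gamma$ equal constants. Equation (3.1) would become $(A(k)-\alpha(j))f(m)=\beta(j)-B(k)$. The right side would vanish on the two lines $m=-u$ and $m=-u'$, and hence identically. This would make $\alpha$ constant. So the core is in (ii).

From now on $g$ is nonconstant.

**Case 2: some kind of parameter occurs more than once.** Suppose first that there are two parameters $v$ and $v'=v+\omega$. Encode a rational function $F=\text{const}\cdot\prod(x+c)^{n_c}$ by $\langle F\rangle=\sum n_c\zeta^c$. These formal sums, with complex exponents, form an integral domain. Put $\mathbf a=\langle A(x/2)\rangle$, $\boldsymbol\alpha=\langle\alpha(x/2)\rangle$, and $\mathbf s=(1+\zeta^{-1})\langle g\rangle\ne0$.

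The first relation in (3.2) says that $U=\zeta^v$ solves $\boldsymbol\alpha U^2-\mathbf sU-\mathbf a=0$. Hence there is no third parameter of this kind, and
$$(\zeta^v+\zeta^{v'})\,\boldsymbol\alpha=\mathbf s,\qquad \mathbf a=-\zeta^{v+v'}\boldsymbol\alpha.\tag{3.4}$$
So the zeros of $\alpha$ are translates of the poles of $A$. By Lemma 3.2, $\alpha$ has at most two zeros and at most two poles, counted with multiplicity.

If $\alpha$ has a zero, then there is a column center, so $g$ has exactly two zeros, with parameters $c$ and $c+\omega$. By nonresonance, $\mathbf s$ has four positive terms. Then (3.4) forces the positive part of $\boldsymbol\alpha$ to be $(1+\zeta^{-1})\zeta^{c-v}$. If $\alpha$ has no zero, then (3.4) shows that $g$ has none.

Similarly, either neither $\alpha$ nor $g$ has a pole, or there is a row center and both have two poles. Since $g$ is nonconstant, some center exists, and it shows that $f$ has either no zero or two.

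Thus every kind of parameter occurs zero times or twice. By symmetry, this conclusion holds whichever kind was repeated at the start. Since $v_1=1$ is present, the analysis above applies with $v=1$.

If there is a row center, then $g$ has poles, so $\alpha$ has poles at both $j_*+\frac12$ and $j_*+1$. Therefore (3.3) gives $\alpha(0)=0$ in any case. The numerator of $\alpha$ is a multiple of $(2j+c-1)(2j+c-2)$, so $c\in\{1,2\}$.

Suppose that $g$ has no pole. Then $f$ has no zero, there is no row center, and $\gamma$ is a nonzero polynomial, of degree $n$ say. By (3.2), $A$ and $C$ have degree $-2$ at infinity. The terms of (3.1) containing $A$, $C$, and $\alpha$ then have total degree $-2$. The term containing $\gamma$ has leading part proportional to $j^n(k^2-j^2)^2$, which $B(k)-\beta(j)$ cannot cancel.

Hence $g$ has two poles and there is a row center. This means that the parameters of $h$ are translates of those of $t$, by a common shift. The parameters $d_i$ are therefore $c+\lambda$ and $c+\lambda+\omega$ for some $\lambda$, and the $u_i$ are $1-\lambda$ and $1-\lambda+\omega$. With $\nu=1-\lambda+\omega$, this is (iv).

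**Case 3: no kind is repeated, and there is a center.** If $u$ is absent, the center forces exactly one of $c$ and $d$ to be present, which is (ii). If $u$ is present, then so are $c$ and $d$, and $c-d=u-1$. This is (i).

**Case 4: no kind is repeated, and there is no center.** All six coefficients are polynomials and $\alpha(0)=0$. At least two of $u,c,d$ are present, since otherwise there would be a center. We claim that $A,C,\alpha,\gamma$ have degree at most two.

Suppose that all three are present. Divide $A,\alpha,C,\gamma$, respectively, by
$$(2k+d)_2,\qquad(2j+c-2)_2,\qquad(2k+u+c-2)_2,\qquad(2j+d-u)_2,$$
and call the quotients $W_A,W_\alpha,W_C,W_\gamma$. Then (3.2) gives
$$W_A(k)=W_\gamma(-k-d)=W_C(1-u-d-k)=W_\alpha(k+u+d-c)=W_A(k+u+d-c-1).$$
As there is no center, $u+d-c-1\ne0$. So all four quotients are constant.

If one of the four kinds is absent, then by symmetry we may assume that $f\sim1/m$ and $g\sim1$ at infinity. Normalize so that $A\sim k^n$. By (3.2), $\alpha\sim j^n$, $C\sim(-k)^{n-2}/4$, and $\gamma\sim(-j)^{n-2}/4$. The part of (3.1) of total degree $n-1$ shows that
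$$\frac{k^n-j^n}{k-j}+\frac{(-1)^n}4(k-j)(k^{n-2}-j^{n-2})$$
has no mixed monomial. For $n\ge3$, the coefficient of $k^{n-2}j$ is $\frac32$, $\frac34$, or $\frac54$. Hence $n\le2$, which proves the claim.

Now use $\alpha(j)=A(j-1)\hat g(2j-1)$. If $c$ is absent, then $d$ is present and $\alpha$ is a nonzero constant, contradicting $\alpha(0)=0$. So $c$ is present and $\alpha$ is a constant multiple of $(2j+c-1)(2j+c-2)$. Hence $c\in\{1,2\}$, which is (iii). ∎

### 3.3. The cores in the list perform conversions

**Theorem 3.4.** *Every nonresonant core in Table 1 performs a conversion, except possibly when $\mu-\nu$ in the first line of (iii), or $2\lambda$ in (iv), is a nonpositive integer.*

*Proof.* Cores (i) and (ii) are treated in Corollary 4.5. For the others, consider the checkerboard matrix with entries $t_{(k-j)/2}h_{(k+j)/2}$ for even $k-j\ge0$, and zeros elsewhere. Take $B_k=\beta_j=0$ and $\alpha_0=0$. Then (2.1) reduces to $\alpha_{k+1}=A_kg(k)$ together with
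$$A_kf(n)g(l)+C_k=\alpha_jf(n)+\gamma_jg(l),\qquad k=l+n+1,\quad j=l-n.\tag{3.5}$$

For the three lines of (iii), take $(A_k,C_k,\alpha_j,\gamma_j)$ to be
$$(k+\mu,\,-k-\nu,\,j,\,\nu-\mu-j),\qquad(1,\,-k-\nu,\,j,\,-1),\qquad(k+\mu,\,-1,\,j,\,1).$$
In the first case, put $x=n+1$, $y=n+\nu$, $z=l+1$, and $w=l+\mu$. Then (3.5) is the identity
$$(x+w)yz-(y+z)xw=(z-x)yw-(w-y)xz.$$
The other two cases are its limits as $\mu\to\infty$ and $\nu\to\infty$.

For (iv), put $z=(k+\lambda+\nu)/2$, $w=(j+\lambda)/2$, $\delta=-\lambda/2$, and $N(x)=x^2-r$ with $r=(\lambda+\nu-1)^2/4$. Then
$$f(n)=\frac{N(z-w+\delta)}{N(z-w-\delta)},\qquad g(l)=\frac{N(z+w+\delta)}{N(z+w-\delta)}.$$
Take $A_k=1-\delta/z$, $C_k=1+\delta/z$, $\alpha_j=1+\delta/w$, and $\gamma_j=1-\delta/w$. After multiplication by the denominators of $f$ and $g$, both sides of (3.5) equal
$$2\big[(z^2-w^2)^2+2(\delta^2-r)(z^2+w^2)-3\delta^4+2r\delta^2+r^2\big].$$

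In every case $\alpha_{k+1}=A_kg(k)$, and the solution is irreducible outside the stated exceptions. So $p_k$ and $q_j$ are symmetric orthogonal polynomials. Their even and odd members give orthogonal polynomials in $x^2$, with cores $t_{k-j}h_{k+j}$ and $t_{k-j}h_{k+j+1}$. ∎

## 4. The matrices that perform the most conversions

Now let $K$ be any infinite upper-triangular matrix, with rows $r_j(k)=K_{jk}$. We call $K$ *nondegenerate* if, for $1\le n\le4$, every minor in rows $j,\dots,j+n-1$ and $n$ distinct columns $k\ge j$ is nonzero. Equivalently,

> **(H)** a nontrivial combination of $r_j,\dots,r_{j+n-1}$, with $n\le4$, has fewer than $n$ zeros in $k\ge j$.

Write $(Jr)(k)=A_kr(k+1)+B_kr(k)+C_kr(k-1)$, with $r(-1)=0$, and let $W_j=\operatorname{span}\{r_{j-1},r_j,r_{j+1}\}$, with $r_{-1}=0$. We identify $V(K)$ with the space of $J$ such that $Jr_j\in W_j$ for all $j$.

### 4.1. The dimension is at most eight

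For $k\ge1$, define $\delta_{ij}(k)$ by
$$r_j(k')=\sum_{i=0}^2\delta_{ij}(k)\,r_i(k'),\qquad k'=k-1,\,k,\,k+1.\tag{4.1}$$

**Lemma 4.1.** *Let $K$ be nondegenerate. For each $(w_0,w_1,w_2)\in W_0\times W_1\times W_2$ there is exactly one $J$ with $Jr_i=w_i$, so $\dim V(K)\le8$. If equality holds, then $V(K)$ has irreducible elements, and on $k\ge1$ we have $\delta_{ij}W_i\subseteq W_j$ for $i\le2$ and $\delta_{2j}W_2=W_j$ for $j\ge2$.*

*Proof.* For $k\ge1$, the coefficients $A_k,B_k,C_k$ solve a nonsingular $3\times3$ system. For $k=0$, the first two equations determine $A_0$ and $B_0$, and the third reads $0=0$. The dimensions of $W_0,W_1,W_2$ are $2,3,3$, which gives the bound.

Suppose that equality holds. Since $Jr_j=\sum_i\delta_{ij}w_i$ and the $w_i$ are arbitrary, $\delta_{ij}W_i\subseteq W_j$. Applying this to $r_1\in W_i$ and using (H), we see that $\delta_{ij}$ is identically zero or has finitely many zeros.

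If $\delta_{2j}\equiv0$ for some $j\ge2$, then comparing (4.1) at $k$ and $k+1$ shows that $\delta_{0j}$ and $\delta_{1j}$ are constant. This would put $r_j$ in $W_0$, which is impossible. Hence multiplication by $\delta_{2j}$ is injective on $W_2$, and $\delta_{2j}W_2=W_j$.

Each off-diagonal coefficient is a nonzero linear functional on $V(K)$:

- By (H), the choice $w=(0,0,r_1)$ gives $A_kC_k\ne0$ for $k\ge1$, and $w=(0,r_0,0)$ gives $A_0\ne0$.
- We have $\alpha_jK_{j-1,j-1}=A_{j-1}K_{jj}$.
- The coefficients $\gamma_0$ and $\gamma_1$ are free, and $r_{j+1}\in\delta_{2j}W_2$ for $j\ge2$.

Countably many hyperplanes do not cover $V(K)$, so irreducible elements exist. ∎

### 4.2. Elliptic cores have dimension eight

Let $\sigma$ and $\wp$ be the Weierstrass functions of a lattice $\Lambda$, and let $[x]_n=\sigma(x)\cdots\sigma(x+n-1)$. An *elliptic core* is given by
$$t_m=\frac{[a-b]_m}{[1]_m},\qquad h_s=\frac{[a]_s}{[b+1]_s},$$
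where no nontrivial integer combination of $1,a,b$ lies in $\Lambda$. Such triples $(\Lambda,a,b)$ are dense.

Put $X_k=\wp(k+\frac a2)$, $Z_j=\wp(j+b+1-\frac a2)$, $\ell_i=X-X_i$, and $e_i=X-Z_i$. The points $X_k$ and $Z_j$ are finite and all distinct. The identity $\wp(y)-\wp(x)=\sigma(x+y)\sigma(x-y)/(\sigma(x)\sigma(y))^2$ shows that, after diagonal scaling, the rows are the rational functions
$$r_j=\prod_{i<j}\frac{\ell_i}{e_i}\quad\text{evaluated at }X=X_0,X_1,\dots.\tag{4.2}$$

Any matrix (4.2) is nondegenerate if the $X_k$ are distinct and differ from the $Z_j$. Indeed, $r_j,\dots,r_{j+n-1}$ span the polynomials of degree less than $n$, multiplied by $r_j/(e_j\cdots e_{j+n-2})$.

We also use Euler's form of the addition theorem [4, Sec. 15.10], [15]. There is a symmetric polynomial $F$ of bidegree $(2,2)$, defining a smooth curve, such that $F(\wp(z),Y)$ is a nonzero multiple of $(Y-\wp(z-1))(Y-\wp(z+1))$.

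**Lemma 4.2.** *An elliptic core has $\dim V(K)=8$.*

*Proof.* The space $R_n=\operatorname{span}\{r_0,\dots,r_n\}$ consists of the rational functions with at most simple poles at $Z_0,\dots,Z_{n-1}$ and no other poles. Take any $(w_0,w_1,w_2)$ and the corresponding $J$. At $k=0$ we may regard $J$ as a formula on the three nodes $X_{-1},X_0,X_1$, with coefficient zero at $X_{-1}$.

It suffices to show that $JR_n\subseteq R_{n+1}$. For $Jr_j$ vanishes at $X_0,\dots,X_{j-2}$, and so it then lies in $W_j$. The inclusion holds for $n\le2$, and it remains to show that $J(1/(e_0e_1e_l))\in R_{l+2}$ for $l\ge2$.

Let $\Phi(X,Y)=(Y-X)F(X,Y)$. Its roots in $Y$ at $X=X_k$ are the three nodes. Define polynomials $Q_i$ of degree at most three by
$$\frac{\Phi(X,Z_l)-\Phi(X,Y)}{(e_0e_1e_l)(Y)}=\sum_{i=0}^2Q_i(X)\,r_i(Y).$$
Applying $J$ gives
$$J\Big(\frac1{e_0e_1e_l}\Big)=\frac{\sum_iQ_iw_i}{\Phi(X,Z_l)},\qquad \Phi(X,Z_l)\propto e_{l-1}e_le_{l+1}.$$
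This function is bounded at infinity and has poles only among $Z_0,\dots,Z_{l+1}$. A double pole could occur only at $Z_p$ with $(l,p)=(2,1)$, $(2,2)$, or $(3,2)$. In these cases $\sum_iQ_i(Z_p)r_i$ is a multiple of $e_{p-1}e_pe_{p+1}/(e_0e_1e_l)$, which lies in $R_{p-1}$. Thus $Q_i(Z_p)=0$ for $i\ge p$. Only those $w_i$ have a pole at $Z_p$, so all poles are simple. ∎

### 4.3. Dimension eight forces a biquadratic curve

In the next lemma, linear and quadratic polynomials are understood as forms on the projective line. We choose the coordinate so that the countably many points involved are finite. We write $X_i$ and $Z_i$ for the roots of the linear forms $\ell_i$ and $e_i$.

**Lemma 4.3.** *Let $K$ be nondegenerate with $\dim V(K)=8$. After diagonal scaling, (4.2) holds for $j\le3$ and $k\ge j$, with nonzero denominators, for some points $X_0,X_1,\dots$ and $Z_0,Z_1,Z_2$. Moreover, there is a symmetric form $F$ of bidegree $(2,2)$, with no factor depending on only one variable, such that*
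$$F(X_k,\cdot)\propto\ell_{k-1}\ell_{k+1}\quad(k\ge1),\qquad F(Z_1,\cdot)\propto e_0e_2 .$$

*Proof.* Write $\delta_i=\delta_{i3}$.

*Step 1: a conic.* On $k\ge1$ we have $r_2=\delta_2p$ and $r_3=\delta_2p'$ for some $p,p'\in W_2$. The element $p$ is not proportional to $r_2$. Otherwise $\delta_2$ would be constant for $k\ge2$, and $r_4$ would agree there with an element of $W_2$, contrary to (H).

Hence $r_2p'=r_3p$ is a nontrivial quadratic relation satisfied by the points $(r_1:r_2:r_3)(k)$, $k\ge1$. No three of these points are collinear, so they lie on a smooth conic. Parametrize it and scale the columns. This gives distinct points $X_k$, $k\ge1$, and identifies $W_2$ with the space of quadratics evaluated at the $X_k$.

Triangularity gives $r_2=\ell_1e_2$ and $r_3=\ell_1\ell_2$ for some linear form $e_2$ not proportional to $\ell_2$. The relation then gives $p=e_2e_3$ for some $e_3$, so $\delta_2=\ell_1/e_3$. This function is nonconstant.

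*Step 2: the first two rows.* Suppose that $\delta_1\equiv0$. For large $k$ we have $\delta_2(k)\ne\delta_2(k+1)$, so comparing (4.1) at $k$ and $k+1$ makes $r_2/r_0$ eventually constant. This contradicts (H). Hence $\delta_1W_1=W_3=\delta_2W_2$. Since $r_2\in W_3$, neither $\delta_1$ nor $\delta_2$ vanishes for $k\ge2$.

On $k\ge2$ we therefore have $r_i=\psi n_i$ for $i=0,1,2$, where $\psi=\delta_2/\delta_1$ and $n_0,n_1,n_2$ is a basis of the quadratics. If the quadratics $r_1$ and $r_2$ were coprime, then $r_1n_2=r_2n_1$ would make $\psi$ constant. Then $r_0$ would agree with an element of $W_2$ on $k\ge2$, contrary to (H). Their common factor is not $\ell_1$, because $r_1(1)\ne0$. So, for some linear forms $e_1$ and $\ell_0$,
$$r_1=e_1e_2,\qquad n_1=\ell_0e_1,\qquad n_2=\ell_0\ell_1,\qquad\psi=e_2/\ell_0 .$$
The form $\ell_0$ does not divide $n_0$, since the $n_i$ are a basis.

Next, $\delta_0r_0=\delta_2y_0$ and $\delta_0r_1=\delta_2y_1$ for some quadratics $y_0,y_1$. Thus $y_1n_0=y_0\ell_0e_1$. It follows that $y_1=\ell_0L$ with $L$ linear, and that $e_1$ divides $Ln_0$. On $k\ge2$ we now have
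$$\delta_0=\frac{\ell_0\ell_1L}{e_1e_2e_3},\qquad\delta_1=\frac{\ell_0\ell_1}{e_2e_3},\qquad\delta_2=\frac{\ell_1}{e_3}.$$

*Step 3: the curve.* Clear denominators in (4.1) with $j=3$. For $k\ge3$, the following form of bidegree $(3,3)$ vanishes at $(X_k,X_k)$ and at $(X_k,X_{k\pm1})$:
$$\begin{aligned}\Phi(X,Y)={}&(e_1e_2e_3)(X)\,(\ell_0\ell_1\ell_2)(Y)\\&-\ell_1(X)e_2(Y)\Big[(\ell_0L)(X)\,n_0(Y)+(\ell_0e_1)(X)\,n_1(Y)+(e_1e_2)(X)\,n_2(Y)\Big].\end{aligned}$$
Since $e_1,e_2,e_3$ do not vanish at $X_1$, the form $\Phi(X_1,\cdot)$ is a nonzero multiple of $\ell_0\ell_1\ell_2$. Thus $\Phi=(Y-X)F$, where $F\ne0$ has bidegree $(2,2)$.

Remove from $F$ all factors that depend on only one variable. The remaining factor still vanishes at $(X_k,X_{k\pm1})$ and $(X_{k\pm1},X_k)$ for large $k$. It therefore has degree two in each variable, and nothing was removed.

For large $k$, the quadratics $F(X_k,\cdot)$ and $F(\cdot,X_k)$ have the same roots. So $F(Y,X)=c(X)F(X,Y)$ for a rational function $c$, and exchanging the variables gives $c=\pm1$. The sign $-1$ would make $X_k$ a third root of $F(X_k,\cdot)$. Hence $F$ is symmetric. We have $F(X_1,\cdot)\propto\ell_0\ell_2$, and symmetry gives $F(X_2,\cdot)\propto\ell_1\ell_3$.

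Finally, $\Phi(Z_1,\cdot)=-(\ell_0\ell_1L)(Z_1)\,e_2n_0$ cannot vanish identically, so $L(Z_1)\ne0$. Hence $e_1$ divides $n_0$. Writing $n_0=e_0e_1$, we obtain $F(Z_1,\cdot)\propto e_0e_2$.

*Step 4: the column $k=1$.* All the ratios in (4.2) are now established except $r_1/r_0=\ell_0/e_0$ at $k=1$. Equation (4.1) with $k=2$, $k'=1$, and the equation $\Phi(X_2,X_1)=0$, give
$$L(X_2)\,r_0(1)+e_1(X_2)\,r_1(1)=0,\qquad L(X_2)\,n_0(X_1)+e_1(X_2)\,n_1(X_1)=0.$$
Here $e_1(X_2)\ne0$, and $n_0,n_1$ do not both vanish at $X_1$. So $r_1(1)/r_0(1)=n_1(X_1)/n_0(X_1)$, as required. ∎

### 4.4. The maximal matrices are Toeplitz-dot-Hankel

**Theorem 4.4.** *Let $K$ be an infinite nondegenerate upper-triangular matrix. Then $\dim V(K)\le8$, with equality if and only if $K$ is an entrywise limit of diagonally scaled elliptic cores. If equality holds, then $K=D_1(T\circ H)D_2$ with $T$ Toeplitz and $H$ Hankel, and $K$ performs a six-parameter family of conversions.*

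*Proof.* Suppose that $K^\varepsilon\to K$, where the $K^\varepsilon$ are scaled elliptic cores. Fix the eight coordinates of $(w_0,w_1,w_2)$ with respect to the rows. The operators $J^\varepsilon\in V(K^\varepsilon)$ converge to the corresponding $J$ by Cramer's rule. The coefficients $\alpha_j^\varepsilon,\beta_j^\varepsilon,\gamma_j^\varepsilon$ converge too, because they solve a triangular system in columns $j-1,j,j+1$. So $J\in V(K)$, and $\dim V(K)=8$.

Conversely, suppose that $\dim V(K)=8$, and apply Lemma 4.3. Smooth curves form a nonempty Zariski-open subset of the symmetric biquadratics, so we can choose smooth symmetric $F^\varepsilon\to F$. None of the quadratics $F(X,\cdot)$ vanishes identically, so their roots move continuously. Starting from $X_0$ and $Z_1$, we obtain points $X_k^\varepsilon\to X_k$ and $Z_i^\varepsilon\to Z_i$ that satisfy the relations of Lemma 4.3 for $F^\varepsilon$.

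The curve $F^\varepsilon=0$ is a complex torus on which $X$ has degree two. Choose the origin so that $X=\varphi(z)$ is even; then $\varphi$ is a Möbius transform of $\wp$. Exchanging $X$ and $Y$ is a nontrivial involution with a fixed point, so it has the form $z\mapsto-\eta-z$. Hence $Y=\varphi(z+\eta)$, where $\eta$ is not a period. Rescale so that $\eta=1$. Then, for some $a$ and $b$,
$$X_k^\varepsilon=\varphi(k+\tfrac a2),\qquad Z_i^\varepsilon=\varphi(i+b+1-\tfrac a2).$$
An arbitrarily small change of $(\Lambda,a,b)$ gives the parameters of an elliptic core. By (4.2), we obtain scaled elliptic cores $K^\varepsilon$ whose first four rows converge to those of $K$.

Take an irreducible $J\in V(K)$, and let $J^\varepsilon\in V(K^\varepsilon)$ have the same eight coordinates. These involve only the first four rows, so $J^\varepsilon\to J$. Suppose that rows $0,\dots,j$ converge, where $j\ge3$. Columns $j-1$ and $j$ show that $\alpha_j^\varepsilon\to\alpha_j$ and $\beta_j^\varepsilon\to\beta_j$. Hence $\gamma_j^\varepsilon r_{j+1}^\varepsilon\to\gamma_jr_{j+1}$. Since $\gamma_j\ne0$, row $j+1$ converges after rescaling. By induction, $K$ is a limit of scaled elliptic cores.

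It remains to show that the Toeplitz-dot-Hankel structure survives the limit. An upper-triangular matrix with nonzero entries is determined, up to diagonal scaling, by its cross-ratios
$$Q(m,s)=\frac{K_{jk}K_{j+1,k+1}}{K_{j,k+1}K_{j+1,k}},\qquad m=k-j\ge1,\quad s=k+j.$$
For a core these equal $\dfrac{t_m^2}{t_{m-1}t_{m+1}}\cdot\dfrac{h_sh_{s+2}}{h_{s+1}^2}$. Every nonvanishing product of a function of $m$ and a function of $s$ arises in this way, by solving recursively for $t$ and $h$. So a matrix is a scaled core exactly when $Q(m+2,s)/Q(m,s)$ is independent of $s$. This condition passes to the limit. The last assertion of the theorem follows from Lemma 4.1 and Section 2. ∎

**Corollary 4.5.** *The nonresonant cores (i) and (ii) of Table 1 have $\dim V(K)=8$, and each performs a six-parameter family of conversions.*

*Proof.* As the lattice expands, $\sigma(x)\to x$, so (i) is a limit of elliptic cores. The cores (ii) are scaled limits of (i) as $a$, $b$, or both tend to infinity.

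All of them are nondegenerate, because they have the form (4.2). For (i), take $X_k=(k+\frac a2)^2$ and $Z_j=(j+b+1-\frac a2)^2$. For $h_s=(a)_s$, take the same $X_k$ and $Z_j=\infty$, meaning $e_j=1$. In the remaining cases, take $X_k=k$ and $Z_j=\infty$, $-j-b-1$, or $j+1-\kappa$. ∎

## 5. All conversions performed by the Jacobi core

Let $R(y)=\rho_7y^7+\dots+\rho_0$ satisfy $\rho_6=(2a+2b+3)\rho_7$, and define
$$\begin{aligned}A_k&=\frac{(k+1)R(k)}{(2k+a)(2k+a+1)},&C_k&=-\frac{(k+a-1)R(-k-a)}{(2k+a-1)(2k+a)},\\ \alpha_j&=\frac{j\,R(j-1)}{(2j+b-1)(2j+b)},&\gamma_j&=-\frac{(j+b)R(-j-b-1)}{(2j+b)(2j+b+1)}.\end{aligned}$$
At index zero these are read as $C_0=-R(-a)/a$, $\alpha_0=0$, and $\gamma_0=-R(-b-1)/(b+1)$. Let $\omega_{pq}$ be the coefficient of $1/y$ in the expansion at infinity of
$$\frac{(y+1)R(y)}{\big(y(y+a)\big)^{p+1}\big((y+1)(y+b+1)\big)^{q+1}}.$$
With $\xi_k=k(k+a)$, $\eta_j=j(j+b)$, and a constant $B$, put
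$$\begin{aligned}B_k&=B-A_k-C_k-(a-b-1)(\omega_{10}\xi_k+\omega_{20}\xi_k^2),\\ \beta_j&=B-\alpha_j-\gamma_j+(a-b-1)(\omega_{00}+\omega_{01}\eta_j+\omega_{02}\eta_j^2).\end{aligned}$$

**Theorem 5.1.** *Suppose that $a$ and $b+1$ are not nonpositive integers and that $a-b\notin\mathbb Z$. Then these are all the solutions of (2.1) for the Jacobi core.*

*Proof.* By continuity, it suffices to verify (2.1) for generic $a$ and $b$. The equation is trivial for $k<j-1$. For $k=j-1$ it reads $A_{j-1}h_{2j}=\alpha_jh_{2j-2}$, which holds. For $k\ge j$, consider
$$G(y)=\frac{(y+1)R(y)}{(y-k)(y+k+a)(y-j+1)(y+j+b+1)}.$$
We have
$$\frac{K_{j,k+1}}{K_{jk}}-1=\frac{(a-b-1)(2k+a+1)}{(k-j+1)(k+j+b+1)},$$
so $A_k(K_{j,k+1}/K_{jk}-1)=(a-b-1)\operatorname{Res}_{y=k}G$. The same computation shows that
$$C_k\Big(\frac{K_{j,k-1}}{K_{jk}}-1\Big),\qquad-\alpha_j\Big(\frac{K_{j-1,k}}{K_{jk}}-1\Big),\qquad-\gamma_j\Big(\frac{K_{j+1,k}}{K_{jk}}-1\Big)$$
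are $a-b-1$ times the residues at $-k-a$, $j-1$, and $-j-b-1$, respectively.

The denominator of $G$ is $(y(y+a)-\xi_k)((y+1)(y+b+1)-\eta_j)$. Expanding at infinity, the four residues sum to $\sum\omega_{pq}\xi_k^p\eta_j^q$. By degree, $\omega_{pq}=0$ for $p+q\ge3$, and $\omega_{11}=\rho_6-(2a+2b+3)\rho_7=0$. This proves (2.1). The pairs $(R,B)$ give eight independent solutions, so by Corollary 4.5 there are no others. ∎

The choice $R(y)=y+\theta$ gives the Jacobi conversions of [16], and cubic $R$ gives Wilson polynomials. For $\deg R\ge4$, the monic recurrence coefficient $A_{k-1}C_k$ grows like $k^{2\deg R-2}$, which is faster than for any family in the Askey scheme.

Some of these families have positive measures. Let $a,b>0$, and let $R$ be real of odd degree, with all its real roots in $(-1-\min(a,b),0)$. Then $A_{k-1}C_k>0$ and $\alpha_k\gamma_{k-1}>0$ for $k\ge1$, so Favard's theorem applies to both families. For $|a-b|<1$, the algorithm of [16, Sec. 5.3] performs all of these conversions with the same $T$ and the same low-rank approximation of $H$. Only the diagonal scalings change.

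## Conclusion

For nonresonant hypergeometric entries, the Toeplitz-dot-Hankel structure of [16] occurs only for the cores in Table 1. Among all nondegenerate triangular matrices, those that perform the largest possible family of conversions have this structure and come from elliptic curves. We have not classified resonant hypergeometric cores, nor nonhypergeometric cores that perform fewer than the maximal family of conversions.
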